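# Nonnegativity of polynomials with Newton simplex over nonconvex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averkov, Ellwanger, Theobald and de Wolff showed that a polynomial with Newton simplex and negative inner terms which is nonnegative on an $\mathcal A$-convex set is a sum of nonnegative polynomials with one inner term each. We ask on which nonconvex sets such decompositions exist. For decompositions with nonnegative vertex coefficients, that is, for constrained SAGE certificates, we give a complete answer without any regularity assumption. Apart from an essentially univariate case, the only sets that are not $\mathcal A$-convex are the alcoved subsets of geometric grids, such as the set of points whose coordinates are powers of two. For decompositions with unrestricted vertex coefficients, we prove that $\mathcal A$-convexity is necessary for compact $C^1$ domains in dimension at least two, but not for domains with corners.

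## 1. Introduction

Let $\mathcal A=\{\alpha_1,\dots,\alpha_m\}\subseteq\mathbb R^n$ be the vertex set of a simplex, where $m\ge2$, and let $X\subseteq\mathbb R^n_{>0}$ be nonempty. Our objects are the polynomials with real exponents
$$p=\sum_{\alpha\in\mathcal A}c_\alpha x^\alpha-\sum_{\beta\in\mathcal B}d_\beta x^\beta,\qquad d_\beta>0,\tag{1}$$
where $\mathcal B\subseteq\operatorname{conv}(\mathcal A)\setminus\mathcal A$ is any nonempty finite set. A *decomposition* of $p$ over $X$ is an identity
$$p=\sum_{\beta\in\mathcal B}p_\beta,\qquad p_\beta=\sum_{\alpha\in\mathcal A}c^{(\beta)}_\alpha x^\alpha-d_\beta x^\beta\ge0\ \text{ on }X.\tag{2}$$

We call $X$ *splitting* if every polynomial (1) that is nonnegative on $X$ has a decomposition. We call $X$ *SAGE-exact* if every such polynomial with all $c_\alpha\ge0$ has a decomposition with all $c_\alpha^{(\beta)}\ge0$. The latter says that the signed $X$-SAGE cone $C_X(\mathcal A,\mathcal B)$ captures nonnegativity for every $\mathcal B$.

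The positive orthant is SAGE-exact by work of Iliman and de Wolff [6], Murray, Chandrasekaran and Wierman [9], and Wang [15]. Feliu, Ferrer and Telek [5] extended this to nonseparable supports, still on the orthant. The SAGE cone of [3] was adapted to constraint sets in [10], and its structure for logarithmically convex sets was studied in [11].

The closest work is that of Averkov, Ellwanger, Theobald and de Wolff [1]. They call $X$ *$\mathcal A$-convex* if its image under $x\mapsto(x^{\alpha_i-\alpha_1})_{i\ge2}$ is convex, and they prove that such sets are splitting. They also prove that intervals are SAGE-exact for $n=1$. Their examples show that not every set is splitting, and that $\mathcal A$-convexity does not suffice for nonnegative vertex coefficients.

All these exactness results assume a convex domain in suitable coordinates. The following example suggests asking whether convexity is needed.

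**Example 1.1.** Let $\mathcal A=\{(3,0),(0,3),(0,0)\}$ and $X=\{(2^a,2^b):a,b\in\mathbb Z\}$. The polynomial
$$p=8+4x^3+2y^3-7xy-7x^2$$
vanishes at $(1,1)$, $(2,1)$ and $(2,2)$, and it is negative at $(3/2,1)$. Example 3.2 certifies its nonnegativity on $X$ by a decomposition. We will see that this set $X$ is SAGE-exact, whereas $\{(2^a,3^b):a,b\in\mathbb Z\}$ and $\mathbb Z_{>0}^2$ are not.

**Results.** The *moment cone* $Y$ of $X$ is the closure in $\mathbb R^m_{>0}$ of
$$\{t(x^{\alpha_1},\dots,x^{\alpha_m}):t>0,\ x\in X\}.$$
If $m=n+1$ and $X$ is closed in $\mathbb R^n_{>0}$, then the points of $X$ correspond to the rays of $Y$, and $Y$ is convex exactly when $X$ is $\mathcal A$-convex.

For $g\in\mathbb R^m_{>0}$ and $q>1$, the *geometric grid* through $g$ with ratio $q$ is
$$G=\{t(g_1q^{z_1},\dots,g_mq^{z_m}):t>0,\ z\in\mathbb Z^m\}.$$
A subset of $G$ is *alcoved* if it is defined by inequalities $z_i-z_j\le a_{ij}$ with $a_{ij}\in\mathbb Z\cup\{\infty\}$. We write $\vee$ for the coordinatewise maximum.

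**Theorem 1.2.** *A nonempty set $X\subseteq\mathbb R^n_{>0}$ is SAGE-exact if and only if one of the following holds.*

1. *$Y$ is convex and closed under $\vee$.*
2. *There are $g\in\mathbb R^m_{>0}$ and $\emptyset\ne J\subsetneq[m]$ such that, for each $w\in Y$, the ratio $w_i/g_i$ is constant on $J$ and constant on its complement.*
3. *$Y$ is an alcoved subset of a geometric grid.*

*In each case $X$ is also splitting.*

Case 2 covers every set when $m=2$, and so extends [1, Theorem 4.4] from intervals to arbitrary sets. Case 3 extends the main theorem of [1] to discrete sets in every dimension. The principal assertion is that nothing else occurs. In particular, outside case 2, no set mixes discrete and continuous behavior.

Our second result is a converse to the main theorem of [1].

**Theorem 1.3.** *Let $m=n+1$, and let $X\subseteq\mathbb R^n_{>0}$ be a compact $C^1$ submanifold of dimension $k>(n+1)/2$, possibly disconnected and possibly with boundary. Then $X$ is splitting if and only if it is $\mathcal A$-convex.*

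This applies to all compact $C^1$ domains with $n\ge2$. Example 4.1 shows that it fails if corners are allowed.

The structures in Theorem 1.2 are known from other contexts. Closedness of $Y$ under $\vee$ means that $\log Y$ is tropically convex [4], and tropical convex hulls describe tropicalized moment cones in [2]. The exponent sets in case 3 are Murota's L-convex sets [8], the lattice points of alcoved polyhedra [7]. Our dual criterion is related to Tardella's work on sums of envelopes [13]. The sufficiency proof in case 3 uses the triangulation that describes concave envelopes of supermodular functions on boxes [14].

Section 2 translates decompositions into statements about measures. Sections 3 and 4 prove Theorems 1.2 and 1.3.

## 2. Preliminaries

Let $\Lambda$ be the standard simplex in $\mathbb R^m$ without its vertices $e_1,\dots,e_m$. In barycentric coordinates, (1) becomes the homogeneous function
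$$F(w)=\langle c,w\rangle-\sum_{\lambda\in B}d_\lambda w^\lambda,\qquad B\subseteq\Lambda\text{ finite},$$
and $p\ge0$ on $X$ if and only if $F\ge0$ on $Y$. Rescaling the coordinates $w_i$ by positive constants affects neither of our two properties. We write $K=\operatorname{conv}Y$ for the set of nonempty finite sums of points of $Y$.

A real-valued, concave, positively homogeneous function on a convex cone has, at each relative interior point, a linear majorant that is tight there. We also use the following consequence of Fenchel duality [12, Theorem 31.1].

**Lemma 2.1** ([1, Lemma 3.1]). *Let $\Psi_1,\dots,\Psi_r$ be real-valued, concave, positively homogeneous functions on a nonempty convex cone. Every linear majorant of $\sum_k\Psi_k$ is a sum of linear majorants of the $\Psi_k$.*

The cited lemma provides affine majorants. Their constant terms are nonnegative by homogeneity and add up to zero, so they vanish.

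Points $y^1,\dots,y^r\in Y$ form a *contact family* if, for every $\lambda\in\Lambda$, some linear majorant of $w^\lambda$ on $Y$ is tight at all of them. The family is *positive* if these majorants can be chosen with nonnegative coefficients. By the AM/GM inequality, a single point is a positive contact family.

**Lemma 2.2.** *If every $v\in K$ is the sum of a contact family, then $X$ is splitting.*

*Proof.* Let $\Psi_\lambda$ be the infimum of all linear majorants of $w^\lambda$ on $Y$. If $v$ is the sum of the contact family $(y^k)$, then $\Psi_\lambda(v)=\sum_k(y^k)^\lambda$ for every $\lambda$. Hence $F\ge0$ on $Y$ implies $\langle c,\cdot\rangle\ge\sum_\lambda d_\lambda\Psi_\lambda$ on $K$. Apply Lemma 2.1 and use that $\Psi_\lambda(w)\ge w^\lambda$ on $Y$. ∎

Put $|w|=\sum_iw_i$, and let $S$ be the closure in $\mathbb R^m$ of $\{y\in Y:|y|=1\}$. Each point of $S\setminus Y$ has a zero coordinate, and we use the convention $0^0=1$.

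A *measure* will mean a finite nonnegative Borel measure on $S$. We put $b(\mu)=\int w\,d\mu$, which lies in the closure $\overline K$ of $K$ in $\mathbb R^m$. For $y\in Y$, let $[y]$ be the atom of mass $|y|$ at $y/|y|$, so that $b([y])=y$. For $v\in\mathbb R^m_{>0}$ define
$$\Phi_\lambda(v)=\max\Big\{\int w^\lambda\,d\mu:\ b(\mu)\le v\Big\}.$$
The feasible measures form a weak-$*$ compact set, so the maximum is attained. The function $\Phi_\lambda$ is nonnegative, concave and positively homogeneous, and hence continuous on $\mathbb R^m_{>0}$.

Let $P_\lambda$ be the set of $c\in\mathbb R^m_{\ge0}$ with $\langle c,w\rangle\ge w^\lambda$ on $Y$. Integration shows that each $c\in P_\lambda$ gives a linear majorant of $\Phi_\lambda$. Conversely, a linear majorant of $\Phi_\lambda$ has nonnegative coefficients and belongs to $P_\lambda$, since $\Phi_\lambda(y)\ge y^\lambda$ on $Y$. Thus
$$\Phi_\lambda(v)=\min_{c\in P_\lambda}\langle c,v\rangle.\tag{3}$$

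A measure is *universal for $v$* if it attains $\Phi_\lambda(v)$ for all $\lambda\in\Lambda$ simultaneously. By (3), if $(y^k)$ is a positive contact family, then $\sum_k[y^k]$ is universal for $\sum_ky^k$.

**Lemma 2.3.** *The set $X$ is SAGE-exact if and only if every $v\in\mathbb R^m_{>0}$ has a universal measure.*

*Proof.* Suppose that universal measures exist, and let $F\ge0$ on $Y$ with $c\ge0$. Integrating $F$ gives $\langle c,v\rangle\ge\sum_\lambda d_\lambda\Phi_\lambda(v)$ for all $v\in\mathbb R^m_{>0}$. By Lemma 2.1, $c=\sum_\lambda d_\lambda c^\lambda$ with $c^\lambda\in P_\lambda$, which is the required decomposition.

Conversely, let $X$ be SAGE-exact, and fix $v$ and a finite set $B\subseteq\Lambda$. Define $\Phi_B$ like $\Phi_\lambda$, with the integrand $\sum_{\lambda\in B}w^\lambda$. A linear majorant of $\Phi_B$ that is tight at $v$ has a coefficient vector $c\ge0$, and $\langle c,w\rangle\ge\sum_{\lambda\in B}w^\lambda$ on $Y$. Exactness gives $c=\sum_{\lambda\in B}c^\lambda$ with $c^\lambda\in P_\lambda$, so
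$$\Phi_B(v)=\langle c,v\rangle\ge\sum_{\lambda\in B}\Phi_\lambda(v).$$
A measure attaining $\Phi_B(v)$ therefore attains $\Phi_\lambda(v)$ for all $\lambda\in B$. The compact sets of maximizers thus have the finite intersection property, and so they have a common element. ∎

## 3. Classification of the SAGE-exact sets

We write $\mathbf 1_J$ for the indicator vector of $J\subseteq[m]$, and $q^z=(q^{z_1},\dots,q^{z_m})$.

Consider the grid $G$ through $\mathbf 1=(1,\dots,1)$ with ratio $q$. The hyperplanes $w_i=q^aw_j$, for $i\ne j$ and $a\in\mathbb Z$, form a locally finite arrangement in $\mathbb R^m_{>0}$. In logarithmic coordinates it is the affine braid arrangement [7]. Its closed faces, which we call the *faces of $G$*, are the simplicial cones spanned by
$$q^{z+\mathbf 1_{J_1}},\dots,q^{z+\mathbf 1_{J_r}},\qquad z\in\mathbb Z^m,\quad \emptyset=J_1\subsetneq\dots\subsetneq J_r\subsetneq[m].\tag{4}$$
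The one-dimensional faces are the rays of $G$. Other grids are treated by rescaling the coordinates.

### 3.1. Sufficiency

On a grid, the AM/GM inequality is replaced by the following one. Its proof is the comparison argument familiar from Steffensen's inequality.

**Lemma 3.1.** *Let $q>1$, $\lambda\in\Lambda$ and $s_k=\lambda_1+\dots+\lambda_k$, with $s_0=0$. Then*
$$\sum_{k=1}^m\frac{q^{s_k}-q^{s_{k-1}}}{q-1}\,q^{z_k}\ \ge\ q^{\langle\lambda,z\rangle}\qquad\text{for all }z\in\mathbb Z^m.$$
*Equality holds for $z=0$ and for $z=\mathbf 1_{[k]}$, $1\le k\le m$.*

*Proof.* The intervals $[z_k+s_{k-1},z_k+s_k)$ are disjoint, because they are disjoint modulo $1$. Let $E$ be their union, and put $\sigma=\langle\lambda,z\rangle$ and $E_0=[\sigma,\sigma+1]$. Both sets have length $1$ and first moment $\sigma+\frac12$, so affine functions have the same integral over them.

Let $\ell$ be the affine function that agrees with $q^t$ at the endpoints of $E_0$. Then $q^t-\ell(t)$ is nonpositive on $E_0$ and nonnegative elsewhere. Hence $\int_E(q^t-\ell)\,dt\ge\int_{E_0}(q^t-\ell)\,dt$, and so $\int_Eq^t\,dt\ge\int_{E_0}q^t\,dt$. This is the claim multiplied by $(q-1)/\ln q$. The equality cases follow by telescoping. ∎

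**Example 3.2.** Take $q=8$ and $q^z=(x^3,y^3,1)$, where $x$ and $y$ are powers of two. For $\lambda=(\frac13,\frac13,\frac13)$ and $\lambda=(\frac23,0,\frac13)$, Lemma 3.1 gives
$$x^3+2y^3+4-7xy\ge0,\qquad 3x^3+4-7x^2\ge0.$$
The sum of the left-hand sides is the polynomial of Example 1.1.

*Proof of sufficiency in Theorem 1.2.* We first verify the following in all three cases:

(∗) The cone $K$ is closed in $\mathbb R^m_{>0}$ and closed under $\vee$, and each of its points is the sum of a positive contact family.

In case 1 this is immediate, since $K=Y$.

In case 2, rescale so that $g=\mathbf 1$, and write the points of $Y$ as $s\mathbf 1_J+t\mathbf 1_{J^c}$. The ratios $s/t$ form a closed subset $R$ of $\mathbb R_{>0}$, and $K$ corresponds to the interval $\operatorname{conv}R$. Thus $K$ is closed in $\mathbb R^m_{>0}$. It is closed under $\vee$ because $\max(s,s')/\max(t,t')$ lies between $s/t$ and $s'/t'$.

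A point of $K\setminus Y$ lies between two rays whose ratios $r<r'$ bound a gap of $R$. On $Y$ we have $w^\lambda=s^\theta t^{1-\theta}$ with $\theta=\sum_{j\in J}\lambda_j$. The secant of $s^\theta$ through $r$ and $r'$ has nonnegative slope and intercept, and it majorizes $s^\theta$ outside $(r,r')$. Its homogenization is the required majorant.

In case 3, rescale so that $g=\mathbf 1$, and let $K'\subseteq\mathbb R^m_{>0}$ be defined by the inequalities $w_i\le q^{a_{ij}}w_j$. This cone is convex, relatively closed and closed under $\vee$. It is a union of faces of $G$, and $Y=K'\cap G$. Hence $K'=K$, and each point of $K$ is a sum of points of $Y$ on the extreme rays of one face. After rescaling and permuting the coordinates, these rays are among those through $\mathbf 1$ and the $q^{\mathbf 1_{[k]}}$. By Lemma 3.1, the points form a positive contact family.

Now (∗) and Lemma 2.2 show that $X$ is splitting. For $v\in\mathbb R^m_{>0}$, the set $\{w\in\overline K:w\le v\}$ is compact and closed under $\vee$, so it has a greatest element $v'$. Since the set contains positive points, $v'$ is positive and lies in $K$. The conditions $b(\mu)\le v$ and $b(\mu)\le v'$ are equivalent. Thus the universal measure for $v'$ given by (∗) is universal for $v$, and Lemma 2.3 applies. ∎

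### 3.2. Necessity

Throughout this subsection, $X$ is SAGE-exact. We show that the universal measures decompose $K$ into faces of grids, and then that only one grid can occur.

**Lemma 3.3.** *If $y,y'\in Y$ agree in some coordinate, then $y\vee y'\in Y$.*

*Proof.* Let $y_k=y'_k$, let $v=y\vee y'$, and let $\mu$ be universal for $v$. For $i\ne k$, one of $y,y'$ agrees with $v$ in both coordinates $i$ and $k$. Comparing $\mu$ with the atom at that point gives $\int\sqrt{w_iw_k}\,d\mu\ge\sqrt{v_iv_k}$. Since $b(\mu)\le v$, it follows that
$$\int\Big(\sqrt{w_i/v_i}-\sqrt{w_k/v_k}\Big)^2d\mu\le0\qquad\text{for all }i\ne k.$$
So $\mu$ is nonzero and concentrated at $v/|v|$. This point is therefore a positive point of $S$, and $v\in Y$. ∎

**Lemma 3.4.** *Let $v=v'\vee v''$ with $v',v''\in K$, and let $\mu$ be universal for $v$. Then $\mu(S\setminus Y)=0$ and $b(\mu)=v$.*

*Proof.* Fix $i$, say with $v_i=v'_i$, and write $v'=\sum_ky^k$ with $y^k\in Y$. If all entries of $\lambda$ are positive, then $w^\lambda$ vanishes on $S\setminus Y$, and so
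$$\int_{S\cap Y}w^\lambda\,d\mu\ge\sum_k(y^k)^\lambda.$$
Letting $\lambda\to e_i$, dominated convergence gives $\int_{S\cap Y}w_i\,d\mu\ge v_i\ge\int_Sw_i\,d\mu$. As this holds for every $i$, both claims follow. ∎

Put $U=\log Y$, a set invariant under adding multiples of $\mathbf 1$. We call $y,y'\in Y$ *adjacent* if

- the coordinatewise quotient $y'/y$ takes exactly two values, and
- the open segment between $y$ and $y'$ misses $Y$.

Equivalently, $\log y'\equiv\log y+h\mathbf 1_J$ modulo $\mathbb R\mathbf 1$ for some $h>0$ and $\emptyset\ne J\subsetneq[m]$, and $\log y+s\mathbf 1_J\notin U$ for $0<s<h$. Adjacency depends only on the two rays. We call $e^h$ the *ratio* of the pair.

**Lemma 3.5.** *A set of at least two pairwise adjacent rays has at most $m$ elements. All its pairs have the same ratio $q$, and the rays span a face of the grid with ratio $q$ through any one of them.*

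*Proof.* After a translation of $U$, the rays are represented by $0$ and by vectors $h_k\mathbf 1_{J_k}$ with $h_k>0$ and $\emptyset\ne J_k\subsetneq[m]$. Take $k\ne l$. If $J_l$ equals $J_k$ or $J_k^c$, then one of the three rays lies strictly between the other two, contrary to adjacency.

The vector $h_k\mathbf 1_{J_k}-h_l\mathbf 1_{J_l}$ takes exactly two values. If neither of $J_k,J_l$ contains the other, these values are $h_k$ and $-h_l$. The values $h_k-h_l$ and $0$ lie strictly between them, so they do not occur. This forces $J_l=J_k^c$, which was excluded.

Hence, say, $J_l\subsetneq J_k$. Now the values $h_k$, $h_k-h_l$ and $0$ all occur, so $h_k=h_l$. This gives the form (4). ∎

**Lemma 3.6.** *Each $v\in K$ has a unique universal measure $\mu_v$. Its support $Z(v)$ is a finite set of pairwise adjacent points of $Y$, and it is a single point exactly when $v\in Y$. The map $v\mapsto\mu_v$ is weak-$*$ continuous on $K$.*

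*Proof.* Let $\mu$ be universal for $v$, and let $Z=Y\cap\operatorname{supp}\mu$. By Lemma 3.4, $\mu$ is concentrated on $Z$ and $b(\mu)=v$. For each $\lambda$, choose $c\in P_\lambda$ attaining (3). The nonnegative continuous function $\langle c,w\rangle-w^\lambda$ has integral zero, so it vanishes on $Z$.

Let $y,y'$ be arbitrary positive multiples of two distinct points of $Z$. Every $z\in Y$ with $z\le y+y'$ satisfies
$$z^\lambda\le\langle c,z\rangle\le\langle c,y+y'\rangle=y^\lambda+(y')^\lambda.$$
Taking $\lambda=(e_i+e_j)/2$ and using the strict Cauchy–Schwarz inequality, we obtain:

(†) If $y_i/y_i'\ne y_j/y_j'$, then no $z\in Y$ with $z\le y+y'$ agrees with $y+y'$ in both coordinates $i$ and $j$.

In particular $y+y'\notin Y$, so no ray strictly between $y$ and $y'$ belongs to $Y$.

Suppose that $y/y'$ takes at least three values. Rescale $y$ so that $I=\{i:y_i>y_i'\}$ and $J=\{j:y_j<y_j'\}$ are nonempty and do not cover $[m]$. Then $z=y\vee y'$ lies in $Y$ by Lemma 3.3. Put $v^t=(1-t)y+ty'$.

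As $t$ runs from $0$ to $1$, the quantity $\max_{i\in I}z_i/v^t_i$ moves from $1$ to a larger value, while $\max_{j\in J}z_j/v^t_j$ moves from a larger value to $1$. They therefore have a common value $\rho\ge1$ at some $t\in(0,1)$. Then $z/\rho\le v^t$, with equality in a coordinate of $I$ and in a coordinate of $J$. This contradicts (†) for the multiples $(1-t)y$ and $ty'$.

Thus $Z$ is pairwise adjacent, and it is finite by Lemma 3.5. Hence $Z=\operatorname{supp}\mu$. The exponentials $\lambda\mapsto y^\lambda$, for $y\in S\cap Y$, are linearly independent on $\Lambda$. So the numbers $\Phi_\lambda(v)$ determine $\mu$. If $v\in Y$, then $\mu_v=[v]$. Conversely, if $Z(v)$ is a single point, then $v=b(\mu_v)\in Y$.

Finally, let $v_\nu\to v$ in $K$. The measures $\mu_{v_\nu}$ have bounded mass. By the continuity of the $\Phi_\lambda$, each of their limit points is universal for $v$, and so equals $\mu_v$. ∎

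The next lemma shows that the supports cannot move continuously.

**Lemma 3.7.** *If $v\in K\setminus Y$, then $Z(v)\subseteq Z(v')$ for all $v'\in K$ sufficiently close to $v$.*

*Proof.* For $v'$ close to $v$, each point of $Z(v)$ is close to a point of $Z(v')$, by continuity. Since $Z(v)$ has at least two points, it suffices to show that an adjacent pair of rays which is sufficiently close to a given adjacent pair coincides with it.

Translate $U$ so that the given pair is represented by $0$ and $h\mathbf 1_J$. A nearby adjacent pair is represented by $\delta$ and $\delta+h'\mathbf 1_J$, where $\delta$ and $h'-h$ are small. Suppose that $\delta$ is not constant on $J$. The vector
$$z=\delta+h'\mathbf 1_J-\big(h'+\min\nolimits_J\delta\big)\mathbf 1\ \in U$$
is negative on $J^c$. On $J$ it has minimum $0$ and a maximum $s\in(0,h)$. By Lemma 3.3, $z\vee0\in U$.

The vector $h\mathbf 1_J-(h-s)\mathbf 1\in U$ equals $s$ on $J$ and is negative on $J^c$. It agrees with $z\vee0$ in some coordinate, and the maximum of the two vectors is $s\mathbf 1_J$. Thus $s\mathbf 1_J\in U$, contrary to adjacency.

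So $\delta$ is constant on $J$. Interchanging the two members of each pair replaces $J$ by $J^c$, and shows that $\delta$ is constant on $J^c$ as well. Modulo $\mathbb R\mathbf 1$, both pairs therefore lie on the line $\mathbb R\mathbf 1_J$. They bound overlapping open intervals that miss $U$ and have their endpoints in $U$. Hence they coincide. ∎

*Proof of necessity in Theorem 1.2.* If $K=Y$, then Lemma 3.4 gives $y\vee y'\in\overline K\cap\mathbb R^m_{>0}=Y$ for all $y,y'\in Y$. This is case 1.

Assume now that $K\ne Y$. By Lemma 3.6, $Y$ contains an adjacent pair. If $\dim K=2$, this pair spans a plane containing $Y$, and we are in case 2. So let $\dim K\ge3$.

*Step 1: only one grid occurs.* For $v\in K\setminus Y$, Lemma 3.5 gives a grid $G(v)$ with a face spanned by $Z(v)$. The point $v$ lies in the relative interior of this face, whose dimension is at least two. Hence $v\notin G(v)$. Any two points of $Z(v)$ determine $G(v)$. By Lemma 3.7, $G(v)$ is therefore locally constant on the relatively open subset $K\setminus Y$ of $K$.

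Fix one of these grids, $G$, and let
$$O=\{v\in K\setminus Y:\ G(v)=G\}.$$
This is a nonempty open subset of $K\setminus G$. It is also closed in $K\setminus G$. Indeed, let $v_\nu\in O$ converge to $v\in K\setminus G$. Since $G$ is closed in $\mathbb R^m_{>0}$, continuity of the universal measures gives $Z(v)\subseteq G$. As $v\notin G$, the set $Z(v)$ is not a single point. Hence $v\notin Y$, and local constancy gives $v\in O$.

A convex cone of dimension at least three stays connected when countably many rays are removed. Therefore $O=K\setminus G$, and in particular $Y\subseteq G$. Since $O$ is dense in $K$, local constancy gives $G(v)=G$ for all $v\in K\setminus Y$. Consequently $Y=K\cap G$, and $K$ is a union of faces of $G$.

*Step 2: the set is alcoved.* Rescale so that $G$ passes through $\mathbf 1$. We show that every $w\in\mathbb R^m_{>0}\setminus K$ violates an inequality $w_i\le q^aw_j$, with $a\in\mathbb Z$, that is valid on $K$.

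By local finiteness, $K$ is closed in $\mathbb R^m_{>0}$. Its linear span $V$ is the span of a face, and thus an intersection of hyperplanes of the arrangement. This settles the case $w\notin V$.

Let $w\in V$. Choose $v^0$ in the relative interior of $K$ and outside the countably many proper subspaces of $V$ that are spanned by $w$ and a face in $K$ of dimension at most $\dim V-2$. Let $v$ be the last point of $K$ on the segment from $v^0$ to $w$. It lies in the relative interior of a face $\sigma\subseteq K$. The choice of $v^0$ gives $\dim\sigma\ge\dim V-1$, and equality holds because $v$ is a relative boundary point of $K$.

A supporting hyperplane of $K$ in $V$ at $v$ contains $\sigma$. It is therefore the intersection of $V$ with a hyperplane of the arrangement, and it has $v^0$ and $w$ strictly on opposite sides. This gives the required inequality, and we are in case 3. ∎

### 3.3. Consequences

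**Corollary 3.8.** *Let $m=n+1\ge3$, and let $X$ be closed in $\mathbb R^n_{>0}$.*

1. *If $X$ is SAGE-exact, and $X$ is connected or has an interior point, then $X$ is $\mathcal A$-convex.*
2. *Let $\mathcal A=\{0,De_1,\dots,De_n\}$ with $D>0$, and let $X=X_1\times\dots\times X_n$ with all $|X_i|\ge2$. Then $X$ is SAGE-exact if and only if all $X_i$ are intervals, or all $X_i$ are finite or infinite geometric progressions with one common ratio.*
3. *If $K=\mathbb R^m_{>0}$, then $X$ is splitting if and only if $Y$ is the whole orthant or a whole geometric grid.*

*Proof.* (1) In cases 2 and 3 of Theorem 1.2, the set $X$ has no interior point, and $Y$ is convex if it is connected.

(2) Case 2 is excluded, because $Y$ spans $\mathbb R^m$. In case 1, each $X_i$ is an interval. In case 3, fixing all other variables shows that $X_i$ consists of consecutive terms of a progression with ratio $q^{1/D}$. Conversely, both kinds of products are defined by upper and lower bounds on ratios $w_i/w_j$, in the orthant or in a grid, so they fall under case 1 or case 3.

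(3) A linear majorant of $w^\lambda$ on $Y$ is nonnegative on $K$, so its coefficients are nonnegative. Thus a splitting set is SAGE-exact, and the claim follows from Theorem 1.2. ∎

Part 2 proves the remaining assertions of Example 1.1.

## 4. Connections to $\mathcal A$-convexity

We return to unrestricted vertex coefficients. The tangent space argument below is in the spirit of Terracini's lemma on secant varieties.

*Proof of Theorem 1.3.* Sufficiency is [1, Theorem 1.2], or Lemma 2.2 with one-point families. For necessity, suppose that $X$ is splitting and $K\ne Y$. Compactness gives $S\subseteq Y$. The set $K\setminus Y$ is relatively open in $K$, so it contains a relative interior point $v$ of $K$.

For finite $B\subseteq\Lambda$, define a concave, positively homogeneous function on $K$ by
$$\Psi_B(u)=\max\Big\{\int\sum_{\lambda\in B}w^\lambda\,d\mu:\ b(\mu)=u\Big\}.$$
Take a linear majorant of $\Psi_B$ that is tight at $v$. Since $X$ is splitting, it is a sum of linear majorants of the individual functions $w^\lambda$ on $Y$. Hence $\Psi_B(v)\ge\sum_{\lambda\in B}\Psi_{\{\lambda\}}(v)$. As in Lemma 2.3, compactness gives one measure $\mu$ with $b(\mu)=v$ that attains $\Psi_{\{\lambda\}}(v)$ for every $\lambda$. Since $v\notin Y$, its support contains two nonproportional points $y,y'$.

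For each $\lambda$, a linear majorant of $\Psi_{\{\lambda\}}$ that is tight at $v$ gives a vector $c^\lambda$ such that $\langle c^\lambda,w\rangle-w^\lambda$ is nonnegative on $Y$ and vanishes at $y$ and $y'$.

Each point of $Y$ lies on a $C^1$ manifold without boundary that is contained in $Y$ and has dimension at least $k$, namely the cone over the interior or over the boundary of $X$. Since $2k>m$, the tangent spaces at $y$ and $y'$ have a common vector $\xi\ne0$. Differentiating along $\xi$ at the two minima gives
$$y^\lambda\sum_i\frac{\lambda_i\xi_i}{y_i}=\langle c^\lambda,\xi\rangle=(y')^\lambda\sum_i\frac{\lambda_i\xi_i}{y_i'}\qquad\text{for all }\lambda\in\Lambda.$$
Neither sum vanishes identically. On a generic segment in $\Lambda$, the nonconstant exponential $(y/y')^\lambda$ is therefore a quotient of two affine functions, which is impossible. ∎

The smoothness assumption cannot be weakened to piecewise smoothness.

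**Example 4.1.** Let $\mathcal A=\{0,e_1,e_2\}\subseteq\mathbb R^2$, so that $\mathcal A$-convexity is ordinary convexity. We show that, for small $\varepsilon>0$, the nonconvex domain
$$X=\{(1+s,x_2):\ 0\le s\le\varepsilon,\ \tfrac12\le x_2\le1-s+s^3\}$$
is splitting.

Let $\gamma(s)=(1+s,\,1-s+s^3)$. Every point of $\operatorname{conv}X\setminus X$ lies on a chord from some $\gamma(t)$, with $0\le t<\varepsilon$, to the corner $\gamma(\varepsilon)$. By Lemma 2.2, it suffices to find, for each such $t$ and each $\lambda=(\lambda_0,\lambda_1,\lambda_2)\in\Lambda$, an affine majorant of $f=x_1^{\lambda_1}x_2^{\lambda_2}$ on $X$ that is tight at these two points.

Put $\tau=\lambda_0\lambda_1+\lambda_0\lambda_2+\lambda_1\lambda_2>0$ and
$$H(s)=-\gamma'(s)^T\nabla^2f(\gamma(s))\,\gamma'(s),\qquad \kappa(s)=\partial_2f(\gamma(s)).$$
Every partial derivative of $f$ of order two or three contains one of the factors $\lambda_1(1-\lambda_1)$, $\lambda_1\lambda_2$ and $\lambda_2(1-\lambda_2)$, each of which is at most $\tau$. Hence $|H'|,|\kappa'|\le C\tau$ on $[0,\frac12]$, for an absolute constant $C$. Moreover $H(0)=\tau+3\lambda_1\lambda_2$.

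We can therefore choose $\varepsilon$, independently of $\lambda$, such that

- $H\ge\tau/2$ on $[0,\varepsilon]$,
- $H(s)/(6s)-\kappa(s)$ is strictly decreasing on $(0,\varepsilon]$, and
- $12C\varepsilon^2<1$.

Choose an affine function $\ell$ such that $r=(\ell-f)\circ\gamma$ satisfies $r(t)=r'(t)=r(\varepsilon)=0$. This is possible because $s^3$ is strictly convex on $[0,\varepsilon]$. If $c_2$ is the coefficient of $x_2$ in $\ell$, then
$$\frac{r''(s)}{6s}=c_2+\frac{H(s)}{6s}-\kappa(s).$$
By Rolle's theorem, $r''(s_*)=0$ for some $s_*\in(t,\varepsilon)$. So $r$ is convex on $[0,s_*]$, and nonnegative there because $r(t)=r'(t)=0$. On $[s_*,\varepsilon]$ it is concave with nonnegative end values. Thus $r\ge0$ on $[0,\varepsilon]$. Furthermore,
$$\partial_2(\ell-f)(\gamma(s))=\kappa(s_*)-\kappa(s)-\frac{H(s_*)}{6s_*}\le C\tau\varepsilon-\frac{\tau}{12\varepsilon}<0.$$
Since $\ell-f$ is convex, it is also nonnegative below the arc, and so on all of $X$.

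The same argument shows that the arc $\gamma([0,\varepsilon])$ is splitting. Hence the dimension hypothesis of Theorem 1.3 cannot be dropped either.

## 5. Outlook

Theorem 1.2 determines all SAGE-exact sets, whereas Theorem 1.3 and Corollary 3.8 determine the splitting sets only within particular classes. By Example 4.1, a full classification would have to include curved nonconvex sets, and we leave it open. A second question concerns a fixed set $\mathcal B$. Our necessity proof uses the edge midpoints of the simplex and exponents approaching its vertices, and further domains may be exact when these are excluded.
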